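# Short cycles, recoverability thresholds, and the effect of rewiring on GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) often classify nodes better after the graph is randomly rewired with its degrees and homophily held fixed. We explain this in a contextual stochastic block model (cSBM) built on a deterministic host graph, in the limit of large degree. First, we compute the best accuracy attainable by nonlinear GNNs of any depth and width. Second, we show that higher-order structure acts only through the densities $\kappa_k$ of $k$-cycles, and that for homophilous graphs with regular spectrum the Kesten–Stigum condition $\lambda^{-2}<1$ becomes $\sum_{k\ge2}(k-1)\kappa_k\lambda^{-k}<1$. Finally, we determine the sign of the effect. On a homophilous graph with any positive cycle density, rewiring strictly improves the best monotone GNN at every feature strength. With sufficiently good features, it strictly worsens the best unrestricted GNN.

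## 1 Introduction

Sharp results on the accuracy of GNNs mostly assume that edges are independent given the classes. Real networks have triangles, overlapping groups and geometry. Brown et al. (2023) measured how much this matters by rewiring benchmark graphs while preserving degrees and the edge counts within and between classes. Accuracy usually went up, although their synthetic experiments gave mixed results. They left the explanation as an open problem.

An explanation has to cover nonlinear networks of arbitrary depth on graphs that are neither locally tree-like nor independent at the level of edges. It should also say whether the structure destroys information or the architecture fails to use it.

We make three contributions: (1) an exact formula for the best GNN accuracy on deterministic host graphs of growing degree, (2) a reduction of higher-order structure to cycle counts, with a recoverability threshold in those terms, and (3) a proof that rewiring has opposite effects on monotone and on unrestricted networks. The third is our main result.

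## 2 Previous work

Brown et al. (2023) analyze one- and two-layer GCNs. Baranwal, Fountoulakis and Jagannath (2023) find the optimal local classifier on the sparse cSBM, and Baranwal (2026) relates the value of depth to the Kesten–Stigum threshold. Duranthon and Zdeborová (2025) study deep GCNs on the cSBM with methods of statistical physics. Rubin, Loomba and Jones (2025) treat general graphs through a first-order expansion of the network.

Our tools come from approximate message passing (AMP). For a rank-one signal in noise with Haar-distributed eigenvectors, Dudeja, Liu and Ma (2024) found the optimal iterative algorithm. The recursion in Theorem 1 is theirs up to a change of variables, and our optimality argument follows the same plan. In that model, Fan (2022) proved the counterpart of identity (7), and Benaych-Georges and Nadakuditi (2011) located the outlying eigenvalue.

Dudeja, Lu and Sen (2023) and Wang, Zhong and Fan (2024) extend AMP to matrices with random signs or permutations. Gorini, Jones, Kunisky and Pesenti (2026) handle polynomial iterations on deterministic matrices such as the Hadamard matrix, whose entries have size $n^{-1/2+o(1)}$. Like them, we use bounds on bridgeless diagrams (Mingo and Speicher, 2012) and the link between cycles and free cumulants. Our matrices are sparse, their entries may tend to zero arbitrarily slowly, and our signal need not have rank one. We know of no earlier counterpart to the comparison for monotone networks.

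## 3 Background

### 3.1 Block models with higher-order structure

Fix an edge information parameter $\lambda\ne0$ and a feature information parameter $\mu>0$. For each $n$, let $H$ be a deterministic graph on $n$ nodes and $D$ a subgraph. We identify graphs with their adjacency matrices.

The classes $\sigma_i=\pm1$ are independent and uniform. The features are $X_i=\mu\sigma_i+Z_i$, with independent standard normal $Z_i$. The observed graph $A$ contains all of $H\setminus D$, together with the edges $ij$ of $D$ for which $\sigma_i\sigma_j=\operatorname{sgn}\lambda$. Let $d=d_n\to\infty$.

**(A1)** Uniformly over nodes, the degrees in $H$ are $(1+o(1))d$ and those in $D$ are $(2|\lambda|+o(1))\sqrt d$.

As in the cSBM, a node then expects about $\lambda\sqrt d$ more neighbors in its own class than in the other. Put

$$\Pi=I-\tfrac1n\mathbf 1\mathbf 1^T,\qquad W=\Pi H\Pi/\sqrt d,\qquad M=\Pi A\Pi/\sqrt d .$$

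Call a sequence of symmetric matrices $B$ *diffuse* if their operator norms are bounded and $\frac1n\sum_i\max_j|B_{ij}|\to0$. Write $\tau(f)=\int f\,d\tau$.

**(A2)** There is a probability measure $\tau$ such that $f(W)-\tau(f)I$ is diffuse for every $f\in C_0(\mathbb R)$.

Thus typical nodes see the same spectrum and have no near-duplicates. A combinatorial condition implies this. Let $c_k(i)$ be $d^{-k/2}$ times the number of closed walks of length $k$ from $i$ that visit $k$ distinct nodes.

**(A3)** We have $d=n^{o(1)}$ and $\|W\|=O(1)$. There are *cycle densities* $\kappa_k$ with $\frac1n\sum_i|c_k(i)-\kappa_k|\to0$ for $k\ge2$. For $k\ge1$, we have $\frac1n\sum_i\max_{j\ne i}d^{-k/2}(H^k)_{ij}\to0$.

Here $\kappa_2=1$, and the clustering coefficient is $(\kappa_3+o(1))/\sqrt d$. We keep three examples in mind. Random hosts satisfy the assumptions in probability.

* **The cSBM.** Take $H=G(n,(d+|\lambda|\sqrt d)/n)$ and put each edge in $D$ with probability $2|\lambda|/(\sqrt d+|\lambda|)$. Then $A$ has edge probabilities $(d\pm\lambda\sqrt d)/n$. If $\log^3n\le d=n^{o(1)}$, the norm bound of Feige and Ofek (2005) and local tree-likeness give (A3), with $\kappa_k=0$ for $k\ge3$. This is our model of the *rewired graph*.
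* **Overlapping groups.** Each node lies in $\ell$ cliques of size $m$, where $m/\ell\to\kappa^2$ and $0<\kappa<1$. Let the incidence graph have diverging girth and second singular value $O(\sqrt\ell)$. Such graphs exist by Brito, Dumitriu and Harris (2022). All short cycles lie inside cliques, and (A3) holds with $\kappa_k=\kappa^{k-2}$.
* **Spatial graphs.** This is the ENN-SBM of Brown et al., placed on a torus, with $\log^3 n\le d=o(n)$. Here $H$ joins random points within the larger of two radii, and $D$ consists of the pairs between the radii. Partitioning the torus into small cells puts $W$ within Frobenius distance $o(\sqrt n)$ of a matrix of rank $o(n)$. Hence (A2) holds with $\tau=\delta_0$, although (A3) fails.

### 3.2 Graph neural networks

A *GNN* is a computation

$$h_t=F_t(X,m_1,\dots,m_{t-1}),\qquad m_t=f_t(M)h_t,\qquad y=F(X,m_1,\dots,m_T). \tag{1}$$

The maps $F_t$ and $F$ are Lipschitz and act nodewise, $|F|\le1$, and $f_t\in C_0(\mathbb R)$. They and $T$ do not depend on $n$. Node $i$ is assigned class $+1$ with probability $(1+y_i)/2$. The *accuracy* is the limiting expected fraction of correct nodes, and $\mathrm{Acc}^*$ is its supremum over all GNNs.

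Under (A3), $\|M\|$ is bounded, so polynomial filters are allowed. Listing channels one at a time, (1) then includes GCN and SAGE with centered sum aggregation, at any depth and width, with biases and skip connections.

Under (A3), a GNN is *monotone* if $f_t(M)=M$ and all $F_t$ and $F$ are nondecreasing in each argument. This expresses the homophily prior that evidence for a class at a neighbor is evidence for that class at the node. ReLU networks with nonnegative weights and arbitrary biases are examples. We also allow a monotone network to subtract the *echo* from any message, as belief propagation does. The echo is the combination of the node's own earlier states specified in Appendix D.

Let $\Phi$ be the normal cdf and $q(s)=\mathbb E\tanh(s+\sqrt s Z)$. Since $q$ is increasing and concave (Deshpande, Abbe and Montanari, 2017), the equation $\gamma=\lambda^2q(\mu^2+\gamma)$ has a unique solution $\gamma^\circ>0$. Set

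$$\mathrm{Acc}^\circ=\Phi\big(\sqrt{\mu^2+\gamma^\circ}\big).$$

## 4 Theoretical results

### 4.1 Accuracy on a structured graph

Let $G(z)=\int(z-x)^{-1}d\tau(x)$, and let $\nu$ be the probability measure with Cauchy transform $G_\nu=G/(1-\lambda G)$. Let $r$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\tau$. Define

$$\rho(\gamma)=\frac1{1-q(\mu^2+\gamma)}-1-\gamma,\qquad \Gamma(\rho)=\Big(\int\frac{r\,d\tau}{1+\rho r}\Big)^{-1}-1-\rho .$$

**Theorem 1.** *Assume (A1) and (A2).*

1. *The accuracy of every GNN exists, and depends on $(H,D)$ only through $\tau$ and $\lambda$.*
2. *The sequence $\gamma_0=0$, $\gamma_{t+1}=\Gamma(\rho(\gamma_t))$, held at $\infty$ if it gets there, increases to a limit $\gamma^*$, and*
$$\mathrm{Acc}^*=\Phi\big(\sqrt{\mu^2+\gamma^*}\big).$$

*Proof.* See Appendices A and B. ∎

**Remark 1.** The proof uses only the randomness of the classes and features. The measure $\nu$ is the spectrum of the class vector, and $\tau$ is the spectrum of the noise. The function $\Gamma$ measures how well a filter can separate them.

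### 4.2 Cycles and recoverability thresholds

Call $\tau$ *regular* if it has a Hölder continuous density on $\mathbb R$ that is positive exactly on an open interval.

**Theorem 2.** *Assume (A1) and (A3).*

1. *Condition (A2) holds, and $\tau$ has free cumulants $0,1,\kappa_3,\kappa_4,\dots$. If $\kappa_k=0$ for all $k\ge3$, then $\mathrm{Acc}^*=\mathrm{Acc}^\circ$.*
2. *Let $\lambda>0$ and*
$$\Lambda=\sum_{k\ge2}(k-1)\kappa_k\lambda^{-k}.$$
*If $\Lambda<1$, then $\mathrm{Acc}^*\ge\Phi(\sqrt{1/\Lambda-1})>\frac12$ for every $\mu>0$. If $\Lambda>1$ and $\tau$ is regular, then $\mathrm{Acc}^*\to\frac12$ as $\mu\to0$.*

*Proof.* See Appendix C. ∎

**Remark 2.** Hosts with the same cycle densities therefore give every GNN the same accuracy, whatever their other motif counts. In the regular homophilous case, cycles of every length raise the threshold.

## 5 Effect of higher-order structure

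Write $\mathrm{Acc}^{\rm mon}$ for the supremum of the accuracy over monotone GNNs.

**Theorem 3.** *Assume (A1) and (A3).*

1. *Let $\lambda>0$ and $\mu>0$. Then $\mathrm{Acc}^{\rm mon}\le\mathrm{Acc}^\circ$, with equality if and only if $\kappa_k=0$ for all $k\ge3$.*
2. *Let $\lambda\ne0$ and suppose $\kappa_k>0$ for some $k\ge3$. Then $\mathrm{Acc}^*>\mathrm{Acc}^\circ$ for all sufficiently large $\mu$.*

*Proof.* See Appendix D. ∎

On a homophilous graph with cycles and good features, we thus have

$$\mathrm{Acc}^{\rm mon}(\text{original})<\mathrm{Acc}^{\rm mon}(\text{rewired})=\mathrm{Acc}^*(\text{rewired})<\mathrm{Acc}^*(\text{original}).$$

**Remark 3.** A cycle delivers the same noise to a node along two routes. In a monotone network both copies have the same sign, so the variance grows with no gain in signal. Theorem 3 shows that no depth, width or monotone nonlinearity recovers this loss. A network with signed weights can use one copy to cancel the other.

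**Remark 4 (overlapping groups).** Here $\mathrm{Acc}^*\to\frac12$ as $\mu\to0$ if $|\lambda-\kappa|<1$, and $\mathrm{Acc}^*$ stays bounded away from $\frac12$ if $|\lambda-\kappa|>1$ (Appendix C). Clustering translates the unrecoverable interval $(-1,1)$ by $\kappa$, which hurts homophily and helps heterophily. For $1<\lambda<1+\kappa$ and weak features, every GNN is close to chance until the graph is rewired.

**Remark 5 (spatial graphs).** Here $\tau=\delta_0$ and $\nu=\delta_\lambda$, so Theorem 1 gives $\mathrm{Acc}^*=1$ for all $\lambda\ne0$ and $\mu>0$. The structure that hurt most in the synthetic experiments of Brown et al. is ideal for a band-pass filter. Avrachenkov, Bobu and Dreveton (2021) use interior eigenvectors of geometric graphs in a related way.

## 6 Scope

The results concern the limit $d\to\infty$, with each network fixed before the limit is taken. They assume nearly equal degrees and a host that is independent of the classes. They do not cover attention, explicit motif counting or training dynamics. The upper bound in Theorem 3(1) applies with or without echo subtraction, while the network that attains $\mathrm{Acc}^\circ$ on the rewired graph uses it.

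## Appendix A. The limit of a GNN

Let $\mathcal A=\mathbb R+C_0(\mathbb R)$. Encode $(\sigma_i,Z_i)$ in one standard normal $\omega_i$, by $\sigma_i=\operatorname{sgn}\omega_i$ and $Z_i=\Phi^{-1}(2\Phi(|\omega_i|)-1)$.

### A.1 The limit space

Let $L^2_0(\tau)$ be the mean-zero subspace of $L^2(\tau)$. Start with a scalar normal $\omega$, and let $\mathcal U_1$ consist of its centered square-integrable functions. Given $\mathcal U_t$, adjoin a centered Gaussian Hilbert space $\mathcal G_t$, isometric to $L^2_0(\tau)\otimes\mathcal U_t$ and independent of everything so far. Let $\mathcal U_{t+1}$ be the orthogonal complement, in $L^2(\omega,\mathcal G_1,\dots,\mathcal G_t)$, of the constants and of all $\mathcal U_s,\mathcal G_s$ with $s\le t$.

With $\mathcal U=\bigoplus\mathcal U_t$ and $\mathcal G=\bigoplus\mathcal G_t$, the full $L^2$ space is

$$\mathcal H=\mathbb R\oplus\mathcal U\oplus\mathcal G=\mathbb R\oplus\big(L^2(\tau)\otimes\mathcal U\big).$$

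Let $\mathbf W$ vanish on constants and multiply the factor $L^2(\tau)$ by $x$. Put $\mathbf M=\mathbf W+\lambda\langle\sigma,\cdot\rangle\sigma$. By the rank-one resolvent formula, the spectral measure of $\mathbf M$ at $\sigma$ is $\nu$.

**Proposition 1.** *Run (1) in $\mathcal H$, with $\mathbf M$ in place of $M$, to obtain a random variable $y$. The accuracy of the GNN is $(1+\mathbb E\sigma y)/2$.*

This gives Theorem 1(1). The rest of the appendix proves it.

### A.2 Diagrams

A *diagram* is a fixed rooted, connected, bridgeless multigraph, with loops allowed. Each edge carries a matrix $f(W)$ with $f\in\mathcal A$, and each vertex carries a uniformly bounded weight vector. Its value $\mathrm{val}_i$ sums the product of the matrix entries and weights over all maps from vertices to nodes that send the root to $i$.

**Lemma 1.**

(a) $|\mathrm{val}_i|$ *is at most the product of the operator norms of the matrices and the sup norms of the weights.*

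(b) *If an edge carries a diffuse matrix and deleting it leaves a diagram, then* $\frac1n\sum_i|\mathrm{val}_i|\to0$.

(c) *For unit weights, there is a constant $c$ with* $\frac1n\sum_i|\mathrm{val}_i-c|\to0$.

*Proof.* (a) This is a rooted form of the Mingo–Speicher bound. Loops and end blocks act as vertex weights, so it suffices to treat a single block. Choose an edge $st$ at the root $s$. Order the vertices from $s$ to $t$ so that every other vertex has an earlier and a later neighbor (Lempel, Even and Cederbaum, 1967). Orient the edges forward, except that the chosen edge runs from $t$ to $s$.

Put the basis vector $e_i$ on each edge leaving $s$, and process the vertices in order. An edge applies its matrix to one tensor factor. A vertex with weight $w$, $a\ge1$ inputs and $b\ge1$ outputs applies

$$e_{j_1}\otimes\dots\otimes e_{j_a}\mapsto 1_{\{j_1=\dots=j_a\}}\,w_{j_1}e_{j_1}^{\otimes b},$$

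which has norm at most $\|w\|_\infty$. Pairing the final vector with $e_i$ gives $\mathrm{val}_i$.

(b) Absorb the signs of $\mathrm{val}_i$ into the root weight. The sum over all maps does not depend on the root, so move the root to an endpoint of the diffuse edge $B$. When the root is sent to $j$, that edge is a vertex weight of size at most $\max_k|B_{jk}|$. Apply (a).

(c) Induct on the number of edges, using an ear decomposition that starts at the root. If the last ear has an internal vertex, suppress it by multiplying its two matrices. Otherwise the last ear is an edge whose deletion leaves a diagram. Its matrix is $\tau(f)I$ plus a diffuse matrix. The first term contracts the edge, and (b) handles the second. ∎

An *expression* is a random vector built from $\mathbf 1$ and independent standard Gaussian vectors by linear combinations, entrywise products, and the maps $v\mapsto f(W)(v-\mathbb Ev)$ with $f\in\mathcal A$. Write $\varphi(v)=\frac1n\sum_i\mathbb Ev_i$, and $\varphi(B)=\frac1n\mathbb E\operatorname{tr}B$ for matrices.

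**Lemma 2.** *Let $v$ be an expression.*

(a) *Each moment of $v_i$ is bounded uniformly in $i$ and $n$. The limit $\bar v=\lim\varphi(v)$ exists, and $\frac1n\sum_i|\mathbb Ev_i-\bar v|^p\to0$ for all $p\ge1$.*

(b) $\|\operatorname{Cov}v\|_F^2=O(n)$.

(c) *Define a word to be a nonempty product whose factors alternate between filters $f(W)$ with $\tau(f)=0$ and matrices $\operatorname{diag}(v)$ with $\bar v=0$. Then $\varphi$ of every word tends to zero.*

*Proof.* An expression is a linear combination of rooted trees. Their vertices carry Gaussian factors, their edges carry filters, and the subtree below each edge is centered. Wick's formula writes $\mathbb Ev_i$ as a sum over pairings of the Gaussian factors, where each pair adds an edge carrying $I$. Centering a subtree removes exactly the pairings that match its factors among themselves. In every surviving term a pair edge leaves each subtree, so there is no bridge. Lemma 1(a,c), applied to $v$ and its powers, gives (a).

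A covariance entry is a similar sum over two trees joined by at least one pair edge. Gluing two such graphs at both roots leaves no bridge, since each supplies the other with a path between the roots. Lemma 1(a) gives (b).

For (c), words of length one are immediate. In a longer word of odd length, merge the first and last factors by cyclicity and center their product. This leaves shorter words. So consider $B_1\operatorname{diag}(v_1)\cdots B_m\operatorname{diag}(v_m)$. By (a) and Hölder's inequality, we may replace each $v_a$ by $v_a-\mathbb Ev_a$.

Each Wick term is now a cycle with $m$ attached trees, each paired to another tree. Partition the cycle vertices into classes according to connectivity through non-cycle edges. No class is a singleton. Take a shortest arc $J$ that is a union of classes, possibly all the vertices, and a cycle edge $e$ inside $J$.

Deleting $e$ creates no bridge among the non-cycle edges, by the argument for (a). If it made a cycle edge $e'$ a bridge, the two arcs between $e$ and $e'$ would be unions of classes. One of them would meet $J$ in a shorter nonempty arc that is a union of classes, a contradiction. So Lemma 1(b) applies. ∎

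### A.3 Gaussian limits

A *list* is a sequence $g_a=f_a\otimes u_a\in\mathcal G$, $a\le m$, where $f_a\in\mathcal A$, $\tau(f_a)=0$, and $u_a=U_a(\omega,g_1,\dots,g_{a-1})$. Here $U_a$ is a polynomial with $\mathbb EU_a=0$ and $\mathbb E\partial_bU_a=0$ for $b<a$. Gaussian integration by parts shows that $u_a\in\mathcal U$.

Define expressions $g_a^n=f_a(W)(u_a^n-\mathbb Eu_a^n)$, where $u_a^n=U_a(\omega,g^n_1,\dots,g^n_{a-1})$. For a polynomial $P$ in $\omega$ and the list, let $P^n$ be the corresponding expression.

**Lemma 3.** $\varphi(P^n)\to\mathbb EP$.

*Proof.* Induct on $m$, and drop the superscripts. By the inductive hypothesis, each $\partial_bU_a$ has limiting mean zero. The Jacobians with respect to $\omega$ satisfy

$$\nabla g_a=f_a(W)\nabla u_a,\qquad \nabla u_a=\operatorname{diag}(\partial_\omega U_a)+\sum_{b<a}\operatorname{diag}(\partial_bU_a)\nabla g_b .$$

So $\nabla g_a$ is a combination of words that begin with a filter. Likewise $\nabla u_a$ is a combination of $I$ and words that begin with a diagonal matrix.

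The Gaussian covariance identity states that

$$\varphi\big((v-\mathbb Ev)w\big)=\int_0^1\varphi\big((\nabla w)^T(\nabla v)^{(\alpha)}\big)\,d\alpha, \tag{2}$$

where $(\alpha)$ denotes evaluation at $\alpha\omega+\sqrt{1-\alpha^2}\,\omega'$ for an independent copy $\omega'$. The integrand is uniformly bounded.

Take $v=g_a$ and $w=P$, and expand

$$(\nabla P)^T=\operatorname{diag}(\partial_\omega P)+\sum_b(\nabla g_b)^T\operatorname{diag}(\partial_bP).$$

Split each displayed diagonal matrix into its limiting mean and a centered part. All resulting terms are words, except those containing the means of the $\partial_bP$. Lemma 2(c) and a second use of (2) give

$$\varphi(g_aP)=\sum_b\varphi(g_ag_b)\,\varphi(\partial_bP)+o(1).$$

Hence the limiting moments are those of a centered Gaussian vector independent of $\omega$.

To find its covariance, write $(f_af_b)(W)=\tau(f_af_b)I+B$. By (2), $B$ contributes $\int\varphi((\nabla u_a)^TB(\nabla u_b)^{(\alpha)})\,d\alpha$ to $\varphi(g_ag_b)$. This is a combination of words and tends to zero. Thus $\varphi(g_ag_b)\to\tau(f_af_b)\,\mathbb Eu_au_b$, which is the covariance in $\mathcal G$. ∎

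### A.4 Proof of Proposition 1

Polynomials in lists are dense in $\mathcal H$. Indeed, the projection of $P$ on $\mathcal U$ is $P-\mathbb EP-\sum_a\mathbb E[\partial_aP]g_a$, which can be used to extend the list. Density therefore passes from each stage of the construction to the next.

Put $\|v\|_n^2=\frac1n\mathbb E|v|^2$. Say that a sequence of random vectors $v$ *represents* $\xi\in\mathcal H$ if, for every $\varepsilon>0$, some $P$ satisfies $\|\xi-P\|<\varepsilon$ and $\limsup\|v-P^n\|_n<\varepsilon$. Lists can be concatenated, so Lemma 3 shows that representation respects linear combinations and inner products. Every $\xi$ has a representative, by a diagonal argument. To see what a uniformly Lipschitz operation does to representatives, it suffices to check polynomials.

* Nodewise Lipschitz maps, and multiplication by $\sigma$, act as they do in $\mathcal H$. This is because Lemma 3 gives convergence in law at a random node, with bounded moments. For the same reason, the vectors $\sigma$ and $X$ represent $\sigma$ and $X$.
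* The matrix $f(W)$ acts as $f(\mathbf W)$. Decompose $P$ into a constant, an element of $\mathcal U$ and a combination of the $g_a$, and use $W\mathbf 1=0$ and the definition of $g^n_a$.
* The matrix $Q=D/(2|\lambda|\sqrt d)$ acts as $\xi\mapsto\mathbb E\xi$. Its row sums tend to one and $\|Q\|_F^2=o(n)$. Lemma 2(b) gives $\mathbb E|Q(v-\mathbb Ev)|^2\le\|Q^2\|_F\|\operatorname{Cov}v\|_F=o(n)$, and Lemma 2(a) handles $Q\mathbb Ev$. The same argument applies to $\mathbf 1\mathbf 1^T/n$.

With $S=\operatorname{diag}(\sigma)$, the matrix

$$\Delta=M-W=\Pi(\lambda SQS-|\lambda|Q)\Pi$$

is therefore bounded and acts as $\lambda\langle\sigma,\cdot\rangle\sigma$.

Let $z\notin\mathbb R$, let $v$ represent $\xi$, and let $w$ represent $(\mathbf M-z)^{-1}\xi$. The resolvent identity in $\mathcal H$ gives

$$\big(I+(W-z)^{-1}\Delta\big)w=(W-z)^{-1}v+o(1)$$

in $\|\cdot\|_n$. The matrix on the left has the bounded inverse $I-(M-z)^{-1}\Delta$, so $w=(M-z)^{-1}v+o(1)$. Resolvents span a dense subspace of $C_0(\mathbb R)$. Hence $f(M)$ acts as $f(\mathbf M)$, and induction through (1) completes the proof. ∎

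## Appendix B. Proof of Theorem 1(2)

For $\xi\in\mathcal H$, let $\xi^\perp=\xi-\langle\sigma,\xi\rangle\sigma$. For a space $\mathcal V$ of centered variables, define

$$\operatorname{snr}\mathcal V=\sup_{\xi\in\mathcal V}\big(2\langle\sigma,\xi\rangle-\|\xi^\perp\|^2\big)=\sup_{\xi\in\mathcal V}\frac{\langle\sigma,\xi\rangle^2}{\|\xi^\perp\|^2},$$

with $0/0=0$.

The quantity $1-q(s)$ is the mean posterior variance in a Gaussian channel, and $q'(s)$ is the mean of its square (Guo et al., 2011). Hence $(1-q)^2\le q'\le1$. It follows that $\rho(\gamma)$ is nondecreasing, $\rho(\gamma)\ge\mu^2$, and $q(s)\le s$.

**Lemma 4.** *Let $\mathcal Y\subset\mathbb R\sigma\oplus\mathcal G$ be finite-dimensional, with $\operatorname{snr}\mathcal Y=\gamma<\infty$. The best accuracy of a function of $(X,\mathcal Y)$ is $\Phi(\sqrt{\mu^2+\gamma})$. Moreover, $L^2(X,\mathcal Y)=\mathbb R+\mathcal Y+\mathcal U'$, where $\mathcal U'=\mathcal U\cap L^2(X,\mathcal Y)$ has snr equal to $\rho(\gamma)$.*

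*Proof.* Put $s=\mu^2+\gamma$. The observations form a Gaussian channel with a sufficient statistic $L\sim N(s\sigma,s)$, and the posterior mean is $\tanh L$. This gives the accuracy. It also shows that the centered functions of $(X,\mathcal Y)$ have snr equal to $q(s)/(1-q(s))$.

An element of $\mathcal G$ orthogonal to $\mathcal Y$ is independent of $(X,\mathcal Y)$. So any function of $(X,\mathcal Y)$ has the same projection on $\mathcal G$ as some element of $\mathcal Y$, which gives the decomposition. The map $\xi\mapsto\xi^\perp$ sends $\mathcal Y$ into $\mathcal G$ and $\mathcal U'$ into $\mathcal U$. Their snr values therefore add, and $\operatorname{snr}\mathcal U'=q(s)/(1-q(s))-\gamma$. ∎

**Lemma 5.** *For $\rho>0$,*

$$\Gamma(\rho)=\sup_{\tau(f)=0}\big(2\nu(f)-\operatorname{Var}_\nu f-\tau(f^2)/\rho\big), \tag{3}$$

*where $f$ ranges over $\mathcal A$ or, equivalently, over $L^2(\tau+\nu)$. If $\mathcal V\subset\mathcal U$ is finite-dimensional with snr $\rho<\infty$, then*

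$$\mathcal Y(\mathcal V)=\operatorname{span}\{f(\mathbf M)u:u\in\mathcal V,\ f\in\mathcal A,\ \tau(f)=0\}$$

*lies in $\mathbb R\sigma\oplus\mathcal G$. Its snr is $\Gamma(\rho)$ if $\rho>0$, and zero otherwise.*

*Proof.* Remove the constraint by writing the objective as $2\nu(f)-2\tau(f)-\operatorname{Var}_\nu f-\operatorname{Var}_\tau f/\rho$, which is invariant under shifts of $f$. Write each variance as a minimum over centers, and shift the second center to zero. The supremum becomes

$$\sup_{f,a}\Big[1+\rho+2a-\nu\big((f-a-1)^2\big)-\tau\big((f+\rho)^2\big)/\rho\Big].$$

Optimizing $f$ pointwise leaves $1+\rho+2a-(a+1+\rho)^2\int\frac{r\,d\tau}{1+\rho r}$. Optimizing $a$ gives (3).

The operator $\mathbf M$ preserves $L^2(\tau)\otimes\sigma$, and $f(\mathbf M)u=f\otimes u$ for $u\in\mathcal U$ orthogonal to $\sigma$. This gives the inclusion and the case $\rho=0$.

For $\rho>0$, choose $\sigma+u'\in\mathcal V$ orthogonal to $\mathcal V\cap\sigma^\perp$, with $u'\perp\sigma$. Then $\|u'\|^2=1/\rho$. The variable $f(\mathbf M)(\sigma+u')$ has signal $\nu(f)$ and noise variance $\operatorname{Var}_\nu f+\tau(f^2)/\rho$. Filters applied to $\mathcal V\cap\sigma^\perp$ add only orthogonal noise. Now apply (3). ∎

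By (3), $\Gamma$ is nondecreasing and lower semicontinuous. In particular, $\gamma_t$ is nondecreasing.

*Upper bound.* Assume $\gamma^*<\infty$. We construct finite-dimensional spaces $\mathcal V_t\subset\mathcal U$ and $\mathcal Y_t\subset\mathcal Y(\mathcal V_t)$, with $\operatorname{snr}\mathcal Y_t\le\gamma_t$, such that $\mathcal V_t$ and $m_1,\dots,m_t$ are functions of $(X,\mathcal Y_t)$. Start with the zero spaces.

By Lemma 4, $h_{t+1}\in\mathbb R+\mathcal Y_t+\mathbb Ru$ for some $u\in\mathcal U$ that is a function of $(X,\mathcal Y_t)$. The space $\mathcal V_{t+1}=\mathcal V_t+\mathbb Ru$ has snr at most $\rho(\gamma_t)$. Every filter preserves $\mathbb R+\mathcal V_{t+1}+\mathcal Y(\mathcal V_{t+1})$, so $m_{t+1}$ lies in this sum. Adjoin its last summand to $\mathcal Y_t$ to get $\mathcal Y_{t+1}$. Lemma 5 gives $\operatorname{snr}\mathcal Y_{t+1}\le\gamma_{t+1}$. At $t=T$, Lemma 4 bounds the accuracy.

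*Lower bound.* The closure in $\mathcal H$ of the states of all GNNs is stable under filters and Lipschitz maps. It therefore contains every square-integrable function of finitely many of its elements. Suppose it contains an element of $\mathbb R\sigma\oplus\mathcal G$ with finite snr $\gamma$. By Lemmas 4 and 5, it contains such elements with snr approaching $\Gamma(\rho(\gamma))$. Induction and lower semicontinuity give snr approaching $\gamma^*$. Finally, approximate the Bayes rule in Lemma 4 by Lipschitz readouts. An infinite snr means that $\sigma$ itself is in the closure, and then $\mathrm{Acc}^*=1$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Cycles are free cumulants

Define monic polynomials by

$$p_0=1,\qquad xp_k=p_{k+1}+\sum_{j=1}^k\kappa_{j+1}p_{k-j}. \tag{4}$$

Let $\hat H=H/\sqrt d$. Let $N_k(i,j)$ be $d^{-k/2}$ times the number of self-avoiding paths of length $k$ from $i$ to $j$.

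**Lemma 6.** $\|N_k-p_k(\hat H)\|_F^2=o(n)$.

*Proof.* Expanding the factors $\Pi$ shows that the entries of $W^k-\hat H^k$ are $O(d^{k/2}/n)=o(1)$. In particular, the entries of $\hat H^k$ are bounded.

Prepend a step from $i$ to a self-avoiding path of length $k$. The result is either self-avoiding, or a closed walk counted by some $c_{j+1}(i)$ followed by a path of length $k-j$ that meets it only at $i$. Given that last path, the normalized number of closed walks meeting it elsewhere is at most

$$k\sum_{a=1}^{j}\max_{w\ne i}(\hat H^a)_{iw}(\hat H^{j+1-a})_{iw}.$$

By (A3), it follows that

$$\hat HN_k=N_{k+1}+\sum_{j=1}^k\kappa_{j+1}N_{k-j}+E_k,\qquad |E_k|\le\delta\sum_{l<k}\hat H^l$$

entrywise, where $\delta\ge0$ is a bounded diagonal matrix with trace $o(n)$. So $N_k-p_k(\hat H)$ is a fixed linear combination of matrices $\hat H^aE_b$. By nonnegativity of the entries,

$$\|\hat H^a\delta\hat H^l\|_F^2\le\|\delta\|\operatorname{tr}(\delta\hat H^{2a+2l})=o(n).\qquad∎$$

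For $k\ge1$, $N_k$ has zero diagonal, so the diagonal of $p_k(W)$ tends to zero in mean square. Since $\|W\|$ is bounded, its spectral law converges to the compactly supported $\tau$ determined by $\tau(p_k)=0$ for $k\ge1$. The off-diagonal condition in (A3) and polynomial approximation now give (A2).

Put $R(t)=\sum_{k\ge2}\kappa_kt^{k-1}$ and $K(t)=1/t+R(t)$. These converge for small $t\ne0$, since $\kappa_k\le\tau(x^k)$. By (4),

$$\sum_kp_k(x)t^k=\frac1{t(K(t)-x)}.$$

Integrating gives $G(K(t))=t$, which says that the $\kappa_k$ are the free cumulants. Multiplying two such series and using partial fractions gives

$$\sum_{a,b\ge0}\tau(p_ap_b)s^at^b=\Big(1-\sum_{i,j\ge0}\kappa_{i+j+2}s^{i+1}t^{j+1}\Big)^{-1}. \tag{5}$$

If $R(t)=t$, then $\tau$ is the semicircle law and $r=1/(1+\lambda^2-\lambda x)$. The integral $e=\int\frac{r\,d\tau}{1+\rho r}$ equals $G(z)/\lambda$ at $z=(1+\lambda^2+\rho)/\lambda$. Since $G+1/G=z$, we get $\Gamma(\rho)=\lambda^2(1-e)$. So $\gamma^*$ is a finite fixed point. At a fixed point, $1/e=1+\rho+\gamma=1/(1-q(\mu^2+\gamma))$. Hence $\gamma^*=\gamma^\circ$, proving part 1.

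### C.2 The threshold

If $\nu$ has an atom of mass $w$ where $\tau$ has none, multiples of its indicator in (3) give $\gamma^*\ge w/(1-w)$.

If instead $|1-\lambda G|$ is bounded below on the upper half-plane, then $\nu\le C\tau$, because $\operatorname{Im}G_\nu=\operatorname{Im}G/|1-\lambda G|^2$. Then (3) gives $\Gamma(\rho)\le C\rho$. Also $\rho(\gamma)\le\mu^2+s^2/(1-s)$ when $s=\mu^2+\gamma<1$. For small $\mu$, induction gives $\gamma_t\le2C\mu^2$ for all $t$, so $\mathrm{Acc}^*\to\frac12$.

Let $b=\max\operatorname{supp}\tau$ and $t_b=G(b+)$. The inverse of $G$ on $(b,\infty)$ is analytic on $(0,t_b)$, has negative derivative, and equals $K$ near zero. Since the coefficients of $R$ are nonnegative, Pringsheim's theorem shows that $R$ converges on $(0,t_b)$. Therefore

$$t^2R'(t)<1\qquad(0<t<t_b). \tag{6}$$

In particular $t_b\le1$. So $b$ is not an atom, and **$\tau$ has infinite support**. Note that $\Lambda$ is the value of $t^2R'(t)$ at $t=1/\lambda$.

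Suppose $\Lambda<1$. Then $K'<0$ on $(0,1/\lambda)$, so $K^{-1}$ continues $G$ real-analytically to $(x_0,\infty)$, where $x_0=K(1/\lambda)$. Stieltjes inversion forbids such a continuation across $b$, so $x_0\ge b$. Since $G(x_0+)=1/\lambda$, we have $\tau(\{x_0\})=0$, whereas

$$\nu(\{x_0\})=\lim_{t\uparrow1/\lambda}\frac{(K(t)-x_0)\,t}{1-\lambda t}=1-\Lambda .$$

This gives the lower bound.

Suppose $\Lambda>1$ and $\tau$ is regular. Then $G$ extends continuously to the closed upper half-plane. It is nonreal in the interior of the support and negative at and to the left of the left endpoint. On $[b,\infty)$ it is at most $t_b$, and $t_b<1/\lambda$ by (6). Thus $1-\lambda G$ has no zero and tends to one at infinity, so its modulus is bounded below. ∎

For Remark 4, $R(t)=t/(1-\kappa t)$, so $(1+\kappa z)G^2-(z+\kappa)G+1=0$. This law is regular with support $[\kappa-2,\kappa+2]$, and $G$ equals $1/(\kappa-1)$ and $1/(\kappa+1)$ at the two endpoints. If $|\lambda-\kappa|<1$, then $1-\lambda G$ has no zero. If $|\lambda-\kappa|>1$, it has a real zero off the support, which is an atom of $\nu$. The first two paragraphs of this subsection apply.

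## Appendix D. Proof of Theorem 3

### D.1 Odd cycles force even cycles

**Lemma 7.** *If $\kappa_k>0$ for some $k\ge3$, then $\kappa_{2j+2}>0$ for some $j\ge1$.*

*Proof.* Suppose not, and let $k\ge3$ be the least index with $\kappa_k>0$. Apart from $st$, every term of the inner sum in (5) has odd degree at least $k$. None of these terms can contribute in total degree $2k-2$, so $\tau(p_{k-1}^2)=1$.

Let $n_{ij}$ count the self-avoiding paths of length $k-1$ from $i$ to $j$. By Lemma 6 and (A1), both $\sum n_{ij}^2$ and $\sum n_{ij}$ equal $(1+o(1))nd^{k-1}$. On the other hand, the sum of $n_{ij}$ over the $(1+o(1))nd$ ordered adjacent pairs is $(\kappa_k+o(1))nd^{k/2}$. Cauchy–Schwarz gives $\sum(n_{ij}^2-n_{ij})\ge(\kappa_k^2-o(1))nd^{k-1}$, a contradiction. ∎

### D.2 A cone of increasing variables

Since $\tau$ has infinite support, the $p_k$ are linearly independent in $L^2(\tau)$. On finite sums $\sum p_k\otimes u_k$ with $u_k\in\mathcal U$, define

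$$\mathbf N(p_k\otimes u)=p_{k+1}\otimes u,\qquad \mathbf B(p_k\otimes u)=p_{k-1}\otimes u,\qquad p_{-1}=0.$$

Then $\mathbf N$ maps into $\mathcal G$, and $\mathbf{NB}$ is the orthogonal projection $P_{\mathcal G}$. Equations (4) and (5) become

$$\mathbf W=\mathbf N+\sum_{j\ge1}\kappa_{j+1}\mathbf B^j,\qquad \langle\mathbf Nv,\mathbf Nv'\rangle=\sum_{i,j\ge0}\kappa_{i+j+2}\langle\mathbf B^iv,\mathbf B^jv'\rangle. \tag{7}$$

Let $\mathcal C_0=\{0\}$. Let $\mathcal C_{t+1}$ consist of the centered variables $v=F(\sigma,Z,\mathbf Nv_1,\dots,\mathbf Nv_m)$, where $v_a\in\mathcal C_t$ and $F$ is Lipschitz and nondecreasing.

Gaussian integration by parts gives $P_{\mathcal G}v=\sum_a\beta_a\mathbf Nv_a$ with $\beta_a\ge0$. For nonsmooth $F$, mollify and take a limit of the bounded coefficients. Hence $v$ is again a finite sum of the above form, and

$$\mathbf Bv=\sum_a\beta_av_a. \tag{8}$$

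The increasing union $\mathcal C=\bigcup_t\mathcal C_t$ is thus a convex cone that contains $\sigma$ and is preserved by $\mathbf N$ and $\mathbf B$.

**Lemma 8.** *Any two elements of $\mathcal C$ have nonnegative inner product. For $v\in\mathcal C$ and $j\ge1$,*

$$\|v\|^2+\kappa_{2j+2}\|\mathbf B^jv\|^2\le\|\mathbf Nv\|^2\le\|\mathbf W\|^2\|v\|^2. \tag{9}$$

*Proof.* If inner products in $\mathcal C_t$ are nonnegative, then by (7) the Gaussian family $\mathbf N\mathcal C_t$ has nonnegative covariances. Nondecreasing functions of such a family are nonnegatively correlated (Pitt, 1982). This remains true after adjoining the independent variables $\sigma$ and $Z$, which proves the claim for $\mathcal C_{t+1}$.

For the first inequality, keep two terms of the second identity in (7). For the second, expand $\|\mathbf Wv\|^2$ using the first identity in (7), where all cross terms are nonnegative. ∎

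### D.3 The upper bound for monotone networks

Let $\lambda>0$. Consider a monotone GNN in $\mathcal H$, and put $v_t=h_t-\mathbb Eh_t$. By (7),

$$\mathbf Mh_t=\eta_t+\sum_{j\ge1}\kappa_{j+1}\mathbf B^jv_t,\qquad \eta_t=\lambda\langle\sigma,v_t\rangle\sigma+\mathbf Nv_t .$$

The sum over $j$ is the *echo*.

We claim that $v_t\in\mathcal C$ and that $h_t$ is a nondecreasing Lipschitz function of $(X,\eta_1,\dots,\eta_{t-1})$. Suppose this holds up to $t$. By (8), the echo is a nonnegative combination of $v_1,\dots,v_{t-1}$. So $m_t$ is nondecreasing in $(X,\eta_1,\dots,\eta_t)$, whether or not the echo is subtracted. Since $\langle\sigma,v_s\rangle\ge0$ for $s\le t$, the claim follows for $t+1$.

The output is therefore a nondecreasing function of

$$\xi=(X,\eta_1,\dots,\eta_T)=\sigma a+\zeta,$$

where $a$ is a constant vector and $\zeta$ is Gaussian and independent of $\sigma$.

Maximize $2\lambda\langle\sigma,V\rangle-\|\mathbf NV\|^2$ over $V=\sum_tw_tv_t$ with $w_t\ge0$. By (9) this quadratic is at most $\lambda^2$, so its maximum $\gamma$ is attained (Frank and Wolfe, 1956). At a maximizer,

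$$\gamma=\lambda\langle\sigma,V\rangle=\|\mathbf NV\|^2,\qquad \langle\mathbf Nv_t,\mathbf NV\rangle\ge\lambda\langle\sigma,v_t\rangle\quad\text{for all }t. \tag{10}$$

Set $s=\mu^2+\gamma$ and

$$L=\mu X+\sum_tw_t\eta_t=s\sigma+\mu Z+\mathbf NV.$$

**Lemma 9.** *Every nondecreasing square-integrable function $Y$ of $\xi$ satisfies $\mathbb E\sigma Y\le\mathbb E[Y\tanh L]$.*

*Proof.* Let $a'=\operatorname{Cov}(\zeta,L)$. By (10), $a'\ge a$ coordinatewise. Gaussian regression gives

$$\xi=a'L/s+\zeta'-\sigma(a'-a),$$

with $\zeta'$ independent of $(\sigma,L)$. Given $(L,\zeta')$, the variable $Y$ is nonincreasing in $\sigma$, so its conditional covariance with $\sigma$ is nonpositive. Finally, $\mathbb E[\sigma\mid L,\zeta']=\tanh L$. ∎

Applied to the output, Lemma 9 bounds the accuracy by $(1+\mathbb E|\tanh L|)/2=\Phi(\sqrt s)$. Applied to $V$, it gives $\lambda\langle V,\tanh L\rangle\ge\gamma$. Since $\mathbb E\tanh^2L=q(s)$, expanding the square yields

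$$\|V-\lambda\tanh L\|^2+\big(\|\mathbf NV\|^2-\|V\|^2\big)\le\lambda^2q(\mu^2+\gamma)-\gamma=:\varepsilon^2. \tag{11}$$

Both terms on the left are nonnegative. Hence $\gamma\le\gamma^\circ$ and $\mathrm{Acc}^{\rm mon}\le\mathrm{Acc}^\circ$.

If $\kappa_k=0$ for all $k\ge3$, then $\mathbf N$ is an isometry. Take $h_1=\tanh(\mu X)$ and $h_{t+1}=\tanh(\mu X+\lambda\eta_t)$. This network is monotone. The argument of $\tanh$ in $h_t$ has law $N(s_t\sigma,s_t)$, with $s_1=\mu^2$ and $s_{t+1}=\mu^2+\lambda^2q(s_t)$. Since $s_t\uparrow\mu^2+\gamma^\circ$, steep readouts give $\mathrm{Acc}^{\rm mon}=\mathrm{Acc}^\circ$.

### D.4 The gap is uniform in the network

Suppose some $\kappa_k>0$ with $k\ge3$. By Lemma 7, fix $j\ge1$ with $\kappa_{2j+2}>0$. All constants below depend only on $\tau$, $\lambda$ and $\mu$.

By (9) and (11), $\|\mathbf B^jV\|=O(\varepsilon)$. Write

$$V=\sum_{k<j}p_k\otimes u_k+\mathbf N^j\mathbf B^jV.$$

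The upper bound in (9) shows that the last term and its image under $\mathbf N$ both have norm $O(\varepsilon)$.

Integration by parts gives $P_{\mathcal G}(\lambda\tanh L)=\theta\mathbf NV$, where $\theta=\lambda(1-q(s))$. As $s\le\mu^2+\lambda^2$, the number $\theta$ is bounded away from zero. Projecting $V-\lambda\tanh L$ on $\mathcal G$ and using (11) gives $\|P_{\mathcal G}V-\theta\mathbf NV\|\le\varepsilon$. With the convention $u_j=0$, this implies

$$\Big\|\sum_{k=1}^jp_k\otimes(u_k-\theta u_{k-1})\Big\|=O(\varepsilon).$$

The Gram matrix of $p_1,\dots,p_j$ is invertible, so $\|u_k-\theta u_{k-1}\|=O(\varepsilon)$ for each $k$. Descending from $u_j=0$ gives $\|u_0\|=O(\varepsilon)$. Since $\gamma=\lambda\langle\sigma,V\rangle=\lambda\langle\sigma,u_0\rangle$, we obtain

$$\gamma^2\le C\big(\lambda^2q(\mu^2+\gamma)-\gamma\big).$$

The nonnegative solutions of this inequality form a compact subset of $[0,\gamma^\circ)$ that does not depend on the network. Hence $\mathrm{Acc}^{\rm mon}<\mathrm{Acc}^\circ$, proving part 1.

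### D.5 Unrestricted networks benefit from cycles

The following is a form of the equality case in the free Cramér–Rao inequality (Voiculescu, 1998). The measure $\nu$ has mean $\lambda$ and variance one. So $f(x)=\lambda x$ satisfies $\tau(f)=0$ and $2\nu(f)-\operatorname{Var}_\nu f=\lambda^2$.

Suppose this were the maximum over all $f$ with $\tau(f)=0$. The first variation would give

$$\nu(g)-\tau(g)=\lambda\operatorname{Cov}_\nu(x,g)$$

for every continuous $g$. Taking $g=(z-x)^{-1}$ gives $G=(1+\lambda^2-\lambda z)G_\nu+\lambda$. Substituting $G_\nu=G/(1-\lambda G)$ gives $G^2-zG+1=0$. Thus $R(t)=t$, contrary to the hypothesis.

Some $f$ with $\tau(f)=0$ therefore has $2\nu(f)-\operatorname{Var}_\nu f>\lambda^2$. By (3), $\Gamma(\rho)>\lambda^2$ for all large $\rho$. For large $\mu$, it follows that

$$\gamma^*\ge\Gamma(\rho(0))\ge\Gamma(\mu^2)>\lambda^2>\gamma^\circ.$$

Theorem 1 now gives $\mathrm{Acc}^*>\mathrm{Acc}^\circ$. ∎
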